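# SHARP WORST-CASE STABILITY OF RESOLVENT ITERATIONS IN UNIFORMLY CONVEX AND UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex and uniformly smooth Banach space with duality mapping $J$. We determine the worst-case Lipschitz constant of the $n$-th iterate of the resolvent $(J+A)^{-1}J$ of a maximal monotone operator. The subdifferential of a generic convex function minimized at the origin attains it for all $n$ at once. The constant is $1$ if $E$ is a Hilbert space. Otherwise it is either infinite or of exact order $\gamma^n$ with $\gamma>1$. Hence only in Hilbert spaces are all resolvents uniformly Lipschitzian, or all $\phi$-asymptotically nonexpansive. For $L^p$ spaces of dimension at least three, $p\ne2$, we find the exact worst-case Hölder exponent of every iterate. We also show that mirror descent on smooth convex functions can amplify infinitesimal perturbations exponentially whenever $E$ is not a Hilbert space and $J^{-1}$ is Lipschitzian.

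*2020 Mathematics Subject Classification.* 47H05, 47H09, 46C15, 90C25.

*Key words and phrases.* Resolvent, uniformly Lipschitzian mapping, $\phi$-asymptotically nonexpansive mapping, proximal point algorithm, mirror descent.

## 1. Introduction

Throughout, $E$ is a real, uniformly convex and uniformly smooth Banach space of dimension at least two, $J$ is its normalized duality mapping, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
is the functional used by Alber [1]. A self-mapping $T$ of a subset of $E$ is *uniformly Lipschitzian* when its iterates have a common Lipschitz constant. It is *$\phi$-asymptotically nonexpansive* when
$$\phi(T^nx,T^ny)\le k_n\phi(x,y)\tag{1.1}$$
for all $x,y,n$, with $k_n\to1$. This adapts a definition of Goebel and Kirk [6]. The prefix *quasi* means that $T$ has fixed points and that (1.1) is required only when $x$ is one of them.

In 2009, Zhang and Su [17] studied a hybrid projection algorithm that evaluates the $n$-th iterates of the given mappings at step $n$. Under conditions on its parameters, they proved the following.

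**Theorem ZS.** *For a family of uniformly Lipschitzian, quasi-$\phi$-asymptotically nonexpansive self-mappings of a bounded closed convex set, having a common fixed point, the algorithm converges in norm to a common fixed point.*

The central example of a quasi-$\phi$-asymptotically nonexpansive mapping [17, Example 2] is the resolvent
$$T=(J+A)^{-1}J\tag{1.2}$$
of a maximal monotone operator $A$ with a zero. Its iterates form the proximal point algorithm. In Hilbert space they are nonexpansive, so an error in the starting point never grows. In which other spaces is (1.2) uniformly Lipschitzian, as Theorem ZS requires? In which does it satisfy (1.1)? When it does not, how fast can errors grow?

Continuity estimates for a single projection or resolvent are given by Alber [1] and Kostecki [10]. For iterations, the closest work concerns mirror descent, the explicit counterpart of (1.2). In 2021, Asi, Feldman, Koren and Talwar [2] showed that a mirror descent step can be expansive; see [3] for the consequences in learning theory. In 2026, Vansover-Hager, Schliserman, Schlisselberg and Koren [15] proved exponential sensitivity to the starting point for certain well-conditioned nonquadratic regularizers and for the entropy on the simplex.

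We answer the three questions for every $E$. The answer is governed by a constant $\gamma(E)\in[1,\infty]$, defined in (2.3) from $J$ alone.

* Theorem 3.1 gives the exact worst-case Lipschitz constant of $T^n$. Iterating the resolvent of one generic convex function minimized at $0$ is as unstable as composing $n$ arbitrary resolvents.
* Theorem 3.2 shows that this constant has order $\gamma(E)^n$, that $\gamma(E)=1$ exactly in Hilbert spaces, and that $\gamma(E)<\infty$ exactly when $J$ is Lipschitzian and strongly monotone.
* Theorem 3.5 gives the exact worst-case Hölder exponent of $T^n$ in $L^p$, for $p\neq2$ and dimension at least three. It decreases geometrically in $n$.
* Theorem 3.6 gives an exponential lower bound for mirror descent with regularizer $\frac12\|\cdot\|^2$, for every non-Hilbert norm with $J^{-1}$ Lipschitzian. A single smooth objective serves for all $n$.

These lower bounds concern arbitrarily small perturbations. Except in infinite-dimensional $L^p$, they place the minimizer at the origin. Theorem 3.7 shows that the instability also occurs at unit scale: in every non-Hilbert $E$ of dimension at least three, the iterated resolvents of one linear operator carry arbitrarily close unit vectors a fixed distance apart.

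## 2. Preliminaries

The mapping $J$ is a strictly monotone homeomorphism of $E$ onto $E^*$, and $J(tx)=tJx$ for real $t$. The mappings $J$ and $J^{-1}$ are the gradients of $\frac12\|\cdot\|^2$ on $E$ and $E^*$. We write $B(x,\rho)$ for an open ball. By the Jordan–von Neumann theorem, if $E$ is not a Hilbert space, then both $E$ and $E^*$ contain a plane on which the squared norm is not a quadratic form.

For maximal monotone $A$, the resolvent (1.2) is single-valued and defined on all of $E$ [13]. Monotonicity gives the familiar inequality [5, 8]
$$\langle Tx-Tx',JTx-JTx'\rangle\le\langle Tx-Tx',Jx-Jx'\rangle.\tag{2.1}$$

For a pair $\sigma=(x,x')$ put
$$w(\sigma)=x-x',\qquad v(\sigma)=Jx-Jx',$$
$$d_1(\sigma)=\|w(\sigma)\|,\qquad d_2(\sigma)=\langle w(\sigma),v(\sigma)\rangle^{1/2}.$$
Thus $2d_2(x,x')^2=\phi(x,x')+\phi(x',x)$. We call $\sigma$ a *chord* if $x\ne x'$, and we regard a chord as an oriented segment. For chords $\sigma_k=(x_k,x_k')$ we abbreviate $w_k=w(\sigma_k)$ and $v_k=v(\sigma_k)$. A chain $\sigma_0,\dots,\sigma_n$ of chords is *admissible* if
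$$\langle w_k,v_k\rangle\le\langle w_k,v_{k-1}\rangle\qquad(1\le k\le n).$$

For two chords let
$$\kappa(\sigma,\tau)=\frac{|\langle w(\tau),v(\sigma)\rangle|}{\langle w(\tau),v(\tau)\rangle}.$$
For $n\ge1$ and $i=1,2$ define
$$L_{n,i}=\sup_{\sigma_0,\dots,\sigma_n}\ \frac{d_i(\sigma_n)}{d_i(\sigma_0)}\prod_{k=1}^n\kappa(\sigma_{k-1},\sigma_k),\tag{2.2}$$
$$\gamma(E)=\sup_{m\ge1}\ \sup_{\sigma_0,\dots,\sigma_m=\sigma_0}\Big(\prod_{k=1}^m\kappa(\sigma_{k-1},\sigma_k)\Big)^{1/m}.\tag{2.3}$$
The suprema run over arbitrary chords, and their values lie in $[1,\infty]$.

For $\bar x\in E$, let $\mathcal F(\bar x)$ be the set of convex functions $f:E\to[0,\infty)$ that are bounded on bounded sets and vanish at $\bar x$. Such functions are continuous. With uniform convergence on bounded sets, $\mathcal F(\bar x)$ is completely metrizable. A property holds for *generic* $f$ if it holds on a dense $G_\delta$ set; see [12] for this approach to iteration problems. We write $T_f=(J+\partial f)^{-1}J$. For $u=T_fx$, the subgradient inequality gives
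$$2f(u)\le2\langle u-\bar x,Jx-Ju\rangle=\phi(\bar x,x)-\phi(\bar x,u)-\phi(u,x).\tag{2.4}$$
In particular, if $\bar x=0$, then every ball centered at $0$ is invariant under $T_f$.

**Lemma 2.1.** *The mapping $(f,x)\mapsto T_fx$ is continuous on $\mathcal F(\bar x)\times E$.*

*Proof.* Let $f_m\to f$ and $x_m\to x$, and put $u_m=T_{f_m}x_m$ and $u=T_fx$. By (2.4), $\{u_m\}$ is bounded. Adding the subgradient inequalities at $u_m$ and $u$, we obtain
$$d_2(u_m,u)^2\le(f_m-f)(u)-(f_m-f)(u_m)+\langle u_m-u,Jx_m-Jx\rangle\to0.$$
So $\phi(u_m,u)\to0$. In a uniformly convex smooth space this implies $u_m\to u$ [7]. □

Call $(z_0,\dots,z_n)$ a *strict orbit for* $\bar x$ if there are $f_1,\dots,f_n>0$ such that, with $b_k=Jz_{k-1}-Jz_k$,
$$f_k+\langle z_j-z_k,b_k\rangle<f_j\quad(j\ne k),\qquad f_k+\langle\bar x-z_k,b_k\rangle<0,\tag{2.5}$$
where $1\le j,k\le n$. The strict orbits form an open subset of $E^{n+1}$. The next lemma shows that near a strict orbit, (2.1) is the only restriction on a pair of trajectories.

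**Lemma 2.2.** *Let $n\ge1$ and let $W\subset E^4$ be open. Suppose that every ball centered at $\bar x$ contains a strict orbit $(z_0,\dots,z_n)$ for $\bar x$ with the following property: for every $\rho>0$ there is an admissible chain with $x_k,x_k'\in B(z_k,\rho)$ and $(x_0,x_0',x_n,x_n')\in W$.*

*Then, for generic $f\in\mathcal F(\bar x)$, every ball centered at $\bar x$ contains points $x,x'$ with $(x,x',T_f^nx,T_f^nx')\in W$.*

*Proof.* Let $O_m$ be the set of $f$ for which $B(\bar x,1/m)$ contains such points. It is open by Lemma 2.1, so it suffices to prove that it is dense.

Let $0<\varepsilon<1/m$. Take a strict orbit in $B(\bar x,\varepsilon)$ and a chain as in the hypothesis. Put $a_k=Jx_{k-1}-Jx_k$ and $a_k'=Jx_{k-1}'-Jx_k'$, and define
$$\ell_k(z)=f_k+\langle z-x_k,a_k\rangle,\qquad \ell_k'(z)=\ell_k(x_k')+\langle z-x_k',a_k'\rangle,$$
$$g=\max\{0,\ell_1,\ell_1',\dots,\ell_n,\ell_n'\}.$$
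Choose $\rho$ so small that the chain lies in $B(\bar x,\varepsilon)$ and, by (2.5), the following hold. All $\ell_k,\ell_k'$ are negative at $\bar x$. At $x_k$ and $x_k'$, both $\ell_k$ and $\ell_k'$ exceed $0$ and all $\ell_j,\ell_j'$ with $j\ne k$. We also have
$$\ell_k'(x_k')=\ell_k(x_k'),\qquad \ell_k(x_k)-\ell_k'(x_k)=\langle w_k,v_{k-1}-v_k\rangle\ge0.$$
Hence $g\in\mathcal F(\bar x)$, $a_k\in\partial g(x_k)$ and $a_k'\in\partial g(x_k')$. Since $J$ is continuous at $\bar x$, the Lipschitz constant of $g$ tends to $0$ with $\varepsilon$.

Now let $f\in\mathcal F(\bar x)$ and $\delta>0$. For small $\varepsilon$, the convex function $(f-\delta)^+$ vanishes on $B(\bar x,\varepsilon)$. So $\tilde f=(f-\delta)^++g$ also has the subgradients $a_k$ at $x_k$ and $a_k'$ at $x_k'$. This means that $T_{\tilde f}x_{k-1}=x_k$ and $T_{\tilde f}x_{k-1}'=x_k'$, so $\tilde f\in O_m$. Finally, $\tilde f\to f$ as $\delta,\varepsilon\to0$. □

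**Lemma 2.3.** *Let $G_1$ be a symmetric positive definite $2\times2$ matrix.*

(a) *If the distributional Hessian of a continuous function on a connected open subset of $\mathbb R^2$ is a scalar distribution times $G_1$, then the function is a polynomial of degree at most two.*

(b) *If $G_2$ is symmetric, positive semidefinite and not a multiple of $G_1$, then there are $b_1,b_2\in\mathbb R^2$ with*
$$G_1b_1\cdot b_1=G_2b_2\cdot b_2=1,\qquad (G_1b_1\cdot b_2)(G_2b_1\cdot b_2)>1.$$

*Proof.* Choose coordinates in which $G_1=I$.

(a) The function $H$ satisfies $H_{12}=0$ and $H_{11}=H_{22}$. Differentiating these identities shows that all its third derivatives vanish.

(b) Let $e$ be a unit vector that is not an eigenvector of $G_2$. The angle $\theta$ between $e$ and $G_2e$ lies in $(0,\pi/2)$. Let $b_1$ be the unit vector bisecting it, and let $b_2=e/(G_2e\cdot e)^{1/2}$. The product in question equals $\cos^2(\theta/2)/\cos\theta>1$. □

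**Lemma 2.4** ([16]). *Let $1<p<\infty$. For each bounded subset of $L^p$ there is $c>0$ such that $\langle x-y,Jx-Jy\rangle\ge c\|x-y\|^{\max\{p,2\}}$ on that subset.*

**Lemma 2.5** ([4]; see [14] for finite sets). *Let $D\subset\mathbb R^2$ and $\Lambda>0$. Suppose that $F:D\to\mathbb R$ and $G:D\to\mathbb R^2$ satisfy*
$$F(\xi)-F(\xi')-G(\xi')\cdot(\xi-\xi')\ge\frac{|G(\xi)-G(\xi')|^2}{2\Lambda}\qquad(\xi,\xi'\in D).\tag{2.6}$$
*Then $F$ has a convex extension to $\mathbb R^2$ whose gradient is $\Lambda$-Lipschitzian and equals $G$ on $D$.*

## 3. Main results

**Theorem 3.1.** *The following hold for all $n\ge1$ and $i=1,2$.*

(a) *Every product $P$ of $n$ resolvents satisfies $d_i(Px,Px')\le L_{n,i}\,d_i(x,x')$ for $x\ne x'$.*

(b) *For generic $f\in\mathcal F(0)$, simultaneously for all $n$, $i$ and $\varepsilon>0$,*
$$\sup\Big\{\frac{d_i(T_f^nx,T_f^nx')}{d_i(x,x')}:\ x,x'\in B(0,\varepsilon),\ x\ne x'\Big\}=L_{n,i}.$$

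(c) $L_{n,i}\ge\gamma(E)^n$.

*Proof.* (a) If $Px\ne Px'$, the successive images of $(x,x')$ are chords. By (2.1), every factor $\kappa$ along this chain is at least $1$, and the claim follows from (2.2).

(c) Take a closed chain of length $m$ whose factors $\kappa$ have product $\Pi$. Run through it $n$ times, and cut the resulting chain into $m$ blocks of length $n$. The ratios of the $d_i$ cancel, so $\Pi^n\le L_{n,i}^m$.

(b) Fix $n$, $d=d_i$ and a rational number $C$ with $0<C<L_{n,i}$. By (a) and Baire's theorem, it suffices to verify the hypothesis of Lemma 2.2 for $\bar x=0$ and
$$W=\{(x,x',y,y'):\ d(y,y')>C\,d(x,x')\}.$$

*Step 1: factorization.* Choose chords $\tau_0,\dots,\tau_n$ for which the expression in (2.2) exceeds $C$. After reversing some of them, we may assume that $\langle w(\tau_k),v(\tau_{k-1})\rangle>0$ for all $k$. Let $e_k=w(\tau_k)/\|w(\tau_k)\|$. Call $\sigma$ a *$k$-chord* if $w(\sigma)$ is a positive multiple of $e_k$. For a $k$-chord put
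$$N_k(\sigma)=\begin{cases}\langle e_{k+1},v(\sigma)\rangle,&k<n,\\ d(\sigma),&k=n,\end{cases}\qquad D_k(\sigma)=\begin{cases}d(\sigma),&k=0,\\ \langle e_k,v(\sigma)\rangle,&k>0.\end{cases}$$
Then $D_k>0$, and the expression in (2.2) equals $\prod_{k=0}^nN_k(\tau_k)/D_k(\tau_k)$. Choose numbers $0<c_k<N_k(\tau_k)/D_k(\tau_k)$ with $c_0\cdots c_n>C$. Call a $k$-chord *good* if $N_k>c_kD_k$. Good chords have three properties.

(i) Goodness is preserved by small perturbations among $k$-chords, by positive dilations, and by the reflection $(x,x')\mapsto(-x',-x)$. This follows from the continuity and homogeneity of $J$.

(ii) If a good chord is cut into finitely many pieces, then one piece is good. Indeed, $v$ and $\|w\|$ are additive under cutting, which settles the case $d=d_1$ and the case $0<k<n$. Let $d=d_2$. For $k=0$, the function $D_0=(\|w\|\langle e_0,v\rangle)^{1/2}$ is superadditive by the Cauchy–Schwarz inequality, and this suffices. For $k=n$, goodness means $\|w\|>c_n^2\langle e_n,v\rangle$, and both sides are additive.

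(iii) For all sufficiently small $s>0$, a good chord has a good piece with $D_k=s$. To see this, start from one end and cut off consecutive pieces with $D_k=s$ for as long as possible. The process stops because $D_k$ is superadditive. Any remainder has $D_k<s$, so its length tends to $0$ with $s$. For small $s$, the chord without the remainder is good by (i), and (ii) applies.

*Step 2: localization.* Call $u\in E$ a *$k$-point* if each of its neighborhoods contains a good $k$-chord. By (i), positive multiples of $k$-points are $k$-points. We claim that for every nonzero $y\in E^*$ there is a $k$-point $u$ with $\langle u,y\rangle>0$.

Translate $\tau_k$ slightly so that $y$ does not vanish identically on it. Then $y$ has at most one zero on this chord. Cut at that zero, keep a good piece, and shorten it slightly. After a reflection if necessary, we have a good chord on which $y$ is positive. Repeated bisection and (ii) give nested good chords, which shrink to the required point.

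*Step 3: a strict orbit.* Choose a nonzero $0$-point $u_0$. Then successively choose $k$-points $u_k$ with $\langle u_k,Ju_{k-1}\rangle>0$. For small $t>0$ put
$$z_k=t^{k+1}u_k,\qquad b_k=Jz_{k-1}-Jz_k=t^k(Ju_{k-1}-tJu_k),\qquad f_k=\tfrac12\langle z_k,b_k\rangle.$$
Each $f_k$ is positive and of exact order $t^{2k+1}$. For $j\ne k$ and small $t$,
$$f_k+\langle z_j-z_k,b_k\rangle-f_j=-f_k-f_j+O(t^{j+k+1})<0,$$
because $j+k>2\min\{j,k\}$. Also $f_k-\langle z_k,b_k\rangle=-f_k<0$. So $(z_k)$ is a strict orbit for $0$, and it lies as close to $0$ as we wish.

*Step 4: matching the sizes.* Let $\rho>0$. Each ball $B(z_k,\rho)$ contains a good $k$-chord. By (iii), for small $s$ these chords have good pieces $\sigma_k$ with
$$D_0(\sigma_0)=s,\qquad D_k(\sigma_k)=s\,c_0\cdots c_{k-1}\quad(k\ge1).$$
Then
$$\langle e_k,v_{k-1}\rangle=N_{k-1}(\sigma_{k-1})>D_k(\sigma_k)=\langle e_k,v_k\rangle,$$
so the chain is admissible. Moreover $d(\sigma_n)=N_n(\sigma_n)>s\,c_0\cdots c_n>C\,d(\sigma_0)$, as required. □

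**Theorem 3.2.** (a) *$\gamma(E)=1$ if and only if $E$ is a Hilbert space. In that case $L_{n,i}=1$.*

(b) *$\gamma(E)<\infty$ if and only if there are $\mu,\Lambda>0$ such that, for all $x,y\in E$,*
$$\langle x-y,Jx-Jy\rangle\ge\mu\|x-y\|^2,\qquad\|Jx-Jy\|\le\Lambda\|x-y\|.\tag{3.1}$$
*In that case there is a constant $C$, depending only on $E$, such that*
$$\gamma(E)^n\le L_{n,i}\le C\gamma(E)^n\qquad(n\ge1,\ i=1,2).$$
*If (3.1) fails, then $L_{n,i}=\infty$ for all $n$ and $i$.*

*Proof.* (a) In a Hilbert space, $d_1=d_2$ and $\kappa(\sigma,\tau)\le d_1(\sigma)/d_1(\tau)$. Hence $\gamma(E)=L_{n,i}=1$.

Otherwise, take a plane in $E$ on which $H=\frac12\|\cdot\|^2$ is not quadratic, and identify it with $\mathbb R^2$. Let $\psi\ge0$ be a smooth, compactly supported mollifier. Since $H$ is strictly convex, its second derivative in any nonzero direction is a positive measure with full support. So all Hessians of $H*\psi$ are positive definite.

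If these Hessians were mutually proportional for each $\psi$, then by Lemma 2.3(a) every $H*\psi$ would be quadratic, and so would $H$. Hence some $H*\psi$ has nonproportional Hessians $G_1,G_2$ at two points $p_1,p_2$. Take $b_1,b_2$ from Lemma 2.3(b), and choose $0<c_i<|G_ib_1\cdot b_2|$ with $c_1c_2>1$. For every $b$ in the plane,
$$G_ib_i\cdot b=\lim_{t\downarrow0}\frac1t\int\langle b,J(z+tb_i)-Jz\rangle\,\psi(p_i-z)\,dz.$$
Comparing $b=b_i$ with $b=b_{3-i}$, we find chords $\sigma_i$ of the form $(z+tb_i,z)$, $t>0$, such that
$$|\langle b_{3-i},v(\sigma_i)\rangle|>c_i\langle b_i,v(\sigma_i)\rangle\qquad(i=1,2).$$
Therefore $\gamma(E)^2\ge\kappa(\sigma_1,\sigma_2)\kappa(\sigma_2,\sigma_1)>c_1c_2>1$.

(b) Under (3.1) we have $\kappa(\sigma,\tau)\le(\Lambda/\mu)\,d_1(\sigma)/d_1(\tau)$, so $\gamma(E)\le\Lambda/\mu$.

Conversely, let $\gamma=\gamma(E)<\infty$, and take any chords $\sigma_0,\dots,\sigma_n$ with $n\ge0$. We close this chain with two radial chords. Choose a unit vector $u$ with $\langle u,v_n\rangle=\|v_n\|$. Choose $e=\pm w_0/\|w_0\|$ with $\langle e,Ju\rangle\ge0$, and put $z=u+3e$. Then $\|z\|\ge2$, $\langle z,Ju\rangle\ge1$, and
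$$3\langle e,Jz\rangle\ge\|z\|^2-\|z\|\ge\tfrac12\|z\|^2.$$
Applying (2.3) to $\sigma_0,\dots,\sigma_n,(u,0),(z,0),\sigma_0$ gives
$$\frac{\|v_n\|\,\|w_0\|}{\langle w_0,v_0\rangle}\prod_{k=1}^n\kappa(\sigma_{k-1},\sigma_k)\le6\gamma^{n+3}.\tag{3.2}$$
The case $n=0$ says that $\delta\|w\|\|v\|\le\langle w,v\rangle$ for every pair, where $\delta=1/(6\gamma^3)$.

Let $(x,x')$ be a chord with differences $w,v$. Reversing it if necessary, assume $x\ne0$, and put $\hat x=x/\|x\|$. Since $J(x+s\hat x)=Jx+sJ\hat x$ for real $s$, the last inequality, applied to $(x+s\hat x,x')$, gives
$$\delta\|w+s\hat x\|\,\|v+sJ\hat x\|\le\langle w,v\rangle+s\langle w,J\hat x\rangle+s\langle\hat x,v\rangle+s^2.$$
Put $m=1+2/\delta$, and take $|s|=m\|v\|$ with $s\langle w,J\hat x\rangle\le0$. Then
$$2\|v\|(\|w\|-m\|v\|)\le\|w\|\|v\|+(m+m^2)\|v\|^2,$$
so $\|w\|\le(m^2+3m)\|v\|$. Taking instead $|s|=m\|w\|$ with $s\langle\hat x,v\rangle\le0$ gives $\|v\|\le(m^2+3m)\|w\|$. This proves (3.1).

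Under (3.1), the quantities $d_1$, $d_2$ and $\|v\|$ are comparable, so (3.2) yields $L_{n,i}\le C\gamma^n$. The remaining assertions follow from Theorem 3.1(c). □

**Corollary 3.3.** *The following are equivalent.*

1. *$E$ is a Hilbert space.*
2. *For every $f\in\mathcal F(0)$, the mapping $T_f$ is uniformly Lipschitzian on the closed unit ball.*
3. *For every $f\in\mathcal F(0)$, the mapping $T_f$ is $\phi$-asymptotically nonexpansive on the closed unit ball.*

*If $E$ is not a Hilbert space, then both properties fail for generic $f\in\mathcal F(0)$. Indeed, on every ball centered at $0$, the Lipschitz constant of $T_f^n$ is at least $\gamma(E)^n$, and (1.1) forces $k_n\ge\gamma(E)^{2n}$.*

*Proof.* Adding (1.1) to the same inequality with $x$ and $y$ exchanged gives $d_2(T^nx,T^ny)^2\le k_nd_2(x,y)^2$. Now apply Theorems 3.1 and 3.2. □

*Remark 3.4.* (a) Condition (3.1) implies type $2$ and cotype $2$. By Kwapień's theorem [11], $\gamma(E)=\infty$ unless $E$ is isomorphic to a Hilbert space. On the other hand, $1<\gamma(E)<\infty$ for every non-Euclidean norm on $\mathbb R^m$ whose unit sphere is $C^2$ with positive curvature.

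(b) The instability coexists with strong convergence. The sets $\{f:\inf_{\|x-\bar x\|=1/m}f(x)>0\}$ are open and dense in $\mathcal F(\bar x)$, and (2.4) gives $f(T_f^nx)\to0$. So, for generic $f$, we have $T_f^nx\to\bar x$ in norm for every $x$.

In $L^p$ with $p\ne2$, condition (3.1) fails, and stability has to be measured by Hölder exponents.

**Theorem 3.5.** *Let $E=L^p$, where $1<p<\infty$ and $p\ne2$. Let $q=p/(p-1)$, and put*
$$\theta=\min\Big\{\frac q2,\frac2q\Big\}<1,\qquad\alpha_n=\min\Big\{p-1,\frac1{p-1}\Big\}\,\theta^{\,n-1}.$$

(a) *Every product of $n$ resolvents is Hölder continuous of order $\alpha_n$ on bounded sets.*

(b) *Suppose that $\dim E\ge3$ and $\bar x=0$, or that $\dim E=\infty$ and $\bar x$ is arbitrary. Then, for generic $f\in\mathcal F(\bar x)$ and every $n\ge1$, the mapping $T_f^n$ is not Hölder continuous of any order greater than $\alpha_n$ on any ball centered at $\bar x$.*

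*Proof.* (a) By (2.1), $(\|Tx\|-\|T0\|)^2\le(\|Tx\|+\|T0\|)\|x\|$. So resolvents are bounded on bounded sets. Let $r=\max\{p,2\}$ and $s=\max\{q,2\}$. Along two trajectories starting in a bounded set, Lemma 2.4 for $L^p$ and $L^q$ gives
$$\langle w_k,v_k\rangle\ge c\max\{\|w_k\|^r,\|v_k\|^s\}\qquad(0\le k\le n).$$
For $k=0$ this yields $\|v_0\|\le C\|w_0\|^{1/(s-1)}$. For $k\ge1$, (2.1) gives $\langle w_k,v_k\rangle\le\|w_k\|\|v_{k-1}\|$. Hence
$$\|w_k\|\le C\|v_{k-1}\|^{1/(r-1)},\qquad\|v_k\|\le C\|v_{k-1}\|^{r/((r-1)s)}.$$
Since $r/((r-1)s)=\theta$, the product has exponent $\theta^{n-1}/((r-1)(s-1))=\alpha_n$.

(b) Fix positive integers $n$ and $m$. It suffices to verify the hypothesis of Lemma 2.2 for
$$W=\{(x,x',y,y'):\ \|y-y'\|>m\|x-x'\|^{\alpha_n+1/m}\}.$$

For a small nonzero $b\in E^*$, define $y_k$ by $Jy_k=J\bar x+2^{-k}b$. Then $Jy_{k-1}-Jy_k$ is the gradient at $y_k$ of the strictly convex function $\frac12\phi(\cdot,\bar x)$. So $(y_0,\dots,y_n)$ is a strict orbit for $\bar x$, and it lies close to $\bar x$.

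There are disjointly supported unit vectors $e_0,e_1$ such that the restrictions of all $y_k$ to their supports have arbitrarily small norm. If $\dim E=\infty$, take two late terms of an infinite disjointly supported sequence. If $\bar x=0$ and $\dim E\ge3$, choose $J^{-1}b$, $e_0$ and $e_1$ with disjoint supports. Extend the notation by $e_{k+2}=e_k$. Since strict orbits form an open set, we obtain one of the form
$$z_k=\zeta_k+\beta e_{k+1}\qquad(0\le k\le n),$$
arbitrarily close to $\bar x$, where $\beta>0$ and each $\zeta_k$ is disjoint from $e_0$ and $e_1$. We fix this orbit. The constants below may depend on it.

For $x=\zeta_k+ae_k+te_{k+1}$ with $a\ge0$ and $t>0$, we have
$$\langle e_k,Jx\rangle=\|x\|^{2-p}a^{p-1},\qquad\langle e_{k+1},Jx\rangle=\Psi_k(a^p,t),$$
where $\Psi_k(\lambda,t)=(\|\zeta_k\|^p+\lambda+t^p)^{(2-p)/p}\,t^{p-1}$. This function is smooth near $(0,\beta)$. With $\omega=\beta^p/\|z_k\|^p\in(0,1]$,
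$$\partial_t\Psi_k(0,\beta)=\|z_k\|^{2-p}\beta^{p-2}\big((p-1)(1-\omega)+\omega\big)>0.$$

For $1\le k\le n$ and small $a_k>0$, take
$$x_k'=z_k,\qquad x_k=z_k+a_ke_k+a_k^{p/2}e_{k+1}.$$
Writing $\asymp$ for equality up to positive constant factors, we obtain
$$\langle e_k,v_k\rangle\asymp a_k^{p-1},\qquad\langle e_{k+1},v_k\rangle\asymp a_k^{p/2},\qquad\langle w_k,v_k\rangle\asymp a_k^p.$$
For $k\ge2$ it follows that
$$\langle w_k,v_{k-1}\rangle\asymp a_ka_{k-1}^{p/2}+a_k^{p/2}a_{k-1}^{p-1}.$$
So, for a sufficiently small constant $c$, step $k$ is admissible if either $a_k\le ca_{k-1}^{q/2}$ or $a_k\le ca_{k-1}^{2/q}$. We take $a_k=ca_{k-1}^\theta$.

It remains to start the chain. Let $x_0'=z_0$, and let $\delta>0$ be small.

If $p>2$, take $x_0=z_0+\delta e_1$. Then $\langle w_1,v_0\rangle\asymp a_1\delta$, so $a_1=c\delta^{1/(p-1)}$ is admissible. In this case $\|w_n\|\ge a_n\asymp\delta^{\alpha_n}$.

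If $p<2$, take $x_0=z_0+\delta e_0$. Then $\langle e_0,v_0\rangle\asymp\delta^{p-1}$ and $\langle e_1,v_0\rangle\ge0$, so $a_1^{p/2}=c\delta^{p-1}$ is admissible. In this case $\|w_n\|\ge a_n^{p/2}\asymp\delta^{\alpha_n}$.

In both cases $\|w_0\|=\delta$. As $\delta\to0$, the chords shrink to the points $z_k$, and eventually $(x_0,x_0',x_n,x_n')\in W$. □

We turn to mirror descent. The usual assumption there is strong convexity of $\frac12\|\cdot\|^2$, which amounts to the Lipschitz continuity of $J^{-1}$. It holds in $L^p$ for $1<p<2$.

**Theorem 3.6.** *Suppose that $J^{-1}$ is Lipschitzian and $E$ is not a Hilbert space. There is $c>0$ with the following property. For every $\eta\in(0,1]$ there are $f\in\mathcal F(0)$ with $1$-Lipschitzian gradient and $x\in E$ such that $M=J^{-1}(J-\eta\nabla f)$ satisfies $M^nx\to0$ and*
$$\limsup_{x'\to x}\ \max_{0\le k\le n}\frac{\|M^kx-M^kx'\|}{\|Jx-Jx'\|}\ge c\,e^{c\eta n}\qquad(n\ge1).$$

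If $\Lambda$ is the Lipschitz constant of $J^{-1}$, the quotient never exceeds $\Lambda(1+\eta\Lambda)^n$. So the bound is sharp up to constants. Since $\|x-x'\|\le\Lambda\|Jx-Jx'\|$, it also holds with $\|x-x'\|$ in the denominator, after $c$ is decreased.

*Proof.* *Step 1: reduction to a plane.* Take a plane $V\subset E^*$ on which $H=\frac12\|\cdot\|^2$ is not quadratic. Identify $V$ and $V^*$ with the Euclidean plane, and let $\pi:E\to V^*$ be the restriction mapping. Then $\nabla H=\pi J^{-1}|_V$ is a Lipschitzian homeomorphism of the plane. If $\eta f=F\circ\pi$, then in the variable $y=Jx\in V$ the iteration is
$$y\mapsto y-\nabla F(\nabla H(y)).\tag{3.3}$$
Moreover $\operatorname{Lip}(\nabla f)\le C_0\operatorname{Lip}(\nabla F)/\eta$, where $C_0$ depends only on the identification.

Since $V\setminus\{0\}$ is connected, there is $u\in V$ with $\|u\|=1$ such that $H$ is not a quadratic polynomial on any neighborhood of $u$. Note that $u\cdot\nabla H(u)=1$. Take a small disc about $u$. Its image under $\nabla H$ has positive area. By the area formula, the disc contains a point $u_1$ at which $\nabla H$ has a symmetric positive definite derivative $G_1$. By Lemma 2.3(a), it also contains a point $u_2$ at which $\nabla H$ has a symmetric positive semidefinite derivative $G_2$ that is not a multiple of $G_1$. By homogeneity, the derivative equals $G_i$ along the whole open ray through $u_i$.

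Take $b_1,b_2$ from Lemma 2.3(b). The matrices $P_i=b_ib_i^{\mathsf T}G_i$ are projections of rank one, and $\operatorname{tr}(P_2P_1)>1$.

*Step 2: the trajectory.* Let $t_0\ge1$ be large. Choose a smooth $4t_0$-periodic curve $U$ in the segment $[u_1,u_2]$, equal to $u_1$ on $[0,t_0]$ and to $u_2$ on $[2t_0,3t_0]$, with $|U'|+|U''|=O(1/t_0)$. Let $h=t_0/N\le1$, with $N$ an integer, and let $\tilde h=1-e^{-h}$. Put
$$y(t)=e^{-t}U(t),\qquad\xi(t)=\nabla H(y(t)),\qquad g(t)=y(t)-y(t+h).$$
The vector $-e^tg'(t)/\tilde h$ is an average of values of $U-2U'+U''$. Also $-e^t\xi'=\nabla H(U)-(\nabla H\circ U)'$ almost everywhere. If the disc is small and $t_0$ is large, these vectors are close to $u$ and $\nabla H(u)$ respectively, uniformly in $t$ and $h$. Hence
$$g'(s)\cdot\xi'(t)\ge\tfrac12\tilde he^{-s-t},\qquad|g'(t)|\le2|u|\tilde he^{-t}.$$
Put $\Phi(t)=-\int_t^\infty g\cdot\xi'$ and $\Delta=|e^{-s}-e^{-t}|$. Then $|g(t)-g(s)|\le2|u|\tilde h\Delta$, and
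$$\Phi(t)-\Phi(s)-g(s)\cdot(\xi(t)-\xi(s))=\int_s^t\!\!\int_s^\tau g'(\sigma)\cdot\xi'(\tau)\,d\sigma\,d\tau\ge\tfrac14\tilde h\Delta^2.$$
Let $K=\max\{16|u|^2,|b_1|^2,|b_2|^2\}$. The values $\Phi(t)$ and gradients $g(t)$ at the points $\xi(t)$ therefore satisfy (2.6) with constant $Kh$, and with a margin of at least $\tilde h\Delta^2/8$.

*Step 3: the objective.* For $k\ge0$, let $S_k=hb_1b_1^{\mathsf T}$ if $kh\in[0,t_0)$ modulo $4t_0$, let $S_k=hb_2b_2^{\mathsf T}$ if $kh\in[2t_0,3t_0)$ modulo $4t_0$, and let $S_k=0$ otherwise. Prescribe
$$F(\xi(kh)+z)=\Phi(kh)+g(kh)\cdot z+\tfrac12S_kz\cdot z\qquad(|z|<\rho e^{-kh}),$$
together with the corresponding gradients.

Within one disc, (2.6) holds because $0\le S_k\le KhI$. For two discs with indices $j<k$, the margin at the centers is at least $\tilde h^3e^{-2jh}/8$. Moving the points within their discs changes both sides of (2.6) by $O(\rho e^{-2jh})$, uniformly in $j$ and $k$. So for small $\rho$ the inequality remains strict in both orders, and in particular the discs are disjoint.

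Lemma 2.5 now extends $F$ to a convex function with $\operatorname{Lip}(\nabla F)\le Kh$. By continuity, $F(0)=0$ and $\nabla F(0)=0$. Put $c_1=\min\{1,1/(C_0K)\}$, and choose $N$ so that $c_1\eta/2\le h\le c_1\eta$. Then $f=F\circ\pi/\eta$ belongs to $\mathcal F(0)$ and has $1$-Lipschitzian gradient.

*Step 4: growth.* The points $y(kh)$ form an orbit of (3.3) that tends to $0$. The derivative of (3.3) at $y(kh)$ is $I-hP_1$, $I-hP_2$ or $I$, according to the three cases above. In the last case this holds because $\nabla F$ is locally constant. Over one period of $4N$ steps, the derivative is
$$Q=(I-\omega P_2)(I-\omega P_1),\qquad\omega=1-(1-h)^N\in[1-e^{-t_0},1].$$
We have $\operatorname{tr}Q=2-2\omega+\omega^2\operatorname{tr}(P_2P_1)$ and $\det Q=(1-\omega)^2$. So, if $t_0$ was chosen large enough, $Q$ has a real eigenvalue at least $\lambda=\frac12(1+\operatorname{tr}(P_2P_1))>1$, whatever $h$ is. Let $e$ be a corresponding unit eigenvector.

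Take $x=J^{-1}u_1$ and $x'=J^{-1}(u_1+\varepsilon e)$. For $k=4Nm$,
$$|\pi M^kx'-\pi M^kx|\ge\varepsilon\lambda^m|G_1e|+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$
Choose $m=\lfloor n/(4N)\rfloor$, so that $m\ge c_1\eta n/(8t_0)-1$. Since $G_1$ is positive definite, the theorem follows. □

Our last result concerns separation by a fixed distance.

**Theorem 3.7.** *Suppose that $\dim E\ge3$ and $E$ is not a Hilbert space. There are $c>0$ and a bounded linear operator $A:E\to E^*$ of rank two, with $\langle x,Ax\rangle=0$ for all $x$, such that the resolvents $J_r=(J+rA)^{-1}J$ have the following property. For every $\delta>0$ there are unit vectors $x,x'$ with $\|x-x'\|<\delta$ and*
$$\sup_n\|J_r^nx-J_r^nx'\|\ge c\qquad\text{for all sufficiently small }r>0.$$

*Proof.* Take a non-Euclidean three-dimensional subspace $V\subset E^*$. Let $K$ be its unit ball, and let $H=\frac12\|\cdot\|^2$ on $V$. For $\ell\in V^*$ of norm one, choose a basis $a,b$ of $\ker\ell$ and a unit vector $e$ with $\ell(e)=1$. In the coordinates $y=y_1a+y_2b+se$, consider the equation
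$$\dot y=X(y),\qquad X=(-\partial_2H,\ \partial_1H,\ 0).\tag{3.4}$$
Its solutions preserve $H$ and $s$.

For $|s|<1$, use polar coordinates $(\varrho,\vartheta)$ for $(y_1,y_2)$. On the unit sphere $\partial_\varrho H>0$. So, for $h$ near $\frac12$, the level curve $H=h$ is given by a $C^1$ function $\varrho(s,\vartheta,h)$. Along it, $\dot\vartheta=\partial_\varrho H/\varrho>0$. Consequently the solutions on the unit sphere with $|s|<1$ are unique and periodic, and they depend continuously on their initial points. If $\mathcal A(s)$ is the area of the section $K\cap\{\ell=s\}$, their period is the continuous function
$$\tau(s)=\int_0^{2\pi}\frac{\varrho}{\partial_\varrho H}\,d\vartheta=\frac{d}{dh}\Big[2h\,\mathcal A\big(s/\sqrt{2h}\big)\Big]_{h=1/2}=2\mathcal A(s)-s\mathcal A'(s).$$

Suppose that $\tau$ is constant. By strict convexity, $\mathcal A(s)\to0$ as $s\to\pm1$. Solving the last equation on each side of $0$ gives $\mathcal A(s)=\tau(1-s^2)/2$. Hence the mean of $\ell^2$ over $K$ is $1/5$. If this held for every unit $\ell$, then
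$$\|\ell\|^2=\frac5{\operatorname{vol}K}\int_K\ell(y)^2\,dy\qquad(\ell\in V^*),$$
and $V$ would be Euclidean. (This is the simplest case of the characterization of ellipsoids by polynomial section functions [9].) So we may fix $\ell$ and a compact interval $I\subset(-1,1)$ on which $\tau$ is not constant.

Let $y(s,t)$ be the solution that starts on the unit sphere at height $s$ with $\vartheta=0$, and let $x(s,t)=J^{-1}y(s,t)$. By compactness,
$$c_0=\min\big\{\|x(s,\nu\tau(s))-x(s,0)\|:\ s\in I,\ \tfrac13\le\nu\le\tfrac23\big\}>0.$$
We may assume $\delta<c_0/4$. There are $s,s'\in I$ with $\|x(s,0)-x(s',0)\|<\delta$ and $\tau(s)/\tau(s')=1+\varepsilon$, where $0<|\varepsilon|<1/3$. Choose a positive integer $j$ with $j\varepsilon\in[\frac13,\frac23]$ modulo $1$. At time $t=j\tau(s)$, the first solution is back at its starting point, while the second has completed between one third and two thirds of its current period. Hence
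$$\|x(s,t)-x(s',t)\|\ge c_0-\delta>3c_0/4.$$

Define $Ax=\langle x,b\rangle a-\langle x,a\rangle b$. This operator is continuous and monotone, hence maximal monotone, and $-AJ^{-1}=X$ on $V$. If $Jx\in V$, the points $y_k=JJ_r^kx$ stay in $V$, have nonincreasing norms, and satisfy
$$y_{k+1}=y_k+rX(y_{k+1}).$$
This is the implicit Euler scheme for (3.4). Start it at $y(s,0)$ or at $y(s',0)$. By the Arzelà–Ascoli theorem and uniqueness, it converges to the corresponding solution on bounded time intervals as $r\to0$. The theorem follows with $x=x(s,0)$, $x'=x(s',0)$, $n=\lfloor t/r\rfloor$ and $c=c_0/2$. □

## References

[1] Ya. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, 1996, 15–50.

[2] H. Asi, V. Feldman, T. Koren, and K. Talwar, *Private stochastic convex optimization: optimal rates in $\ell_1$ geometry*, arXiv:2103.01516 (2021).

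[3] A. Attia and T. Koren, *Uniform stability for first-order empirical risk minimization*, arXiv:2207.08257 (2022).

[4] D. Azagra and C. Mudarra, *An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces*, J. Math. Anal. Appl. **446** (2017), 1167–1182.

[5] H. H. Bauschke, J. M. Borwein, and P. L. Combettes, *Bregman monotone optimization algorithms*, SIAM J. Control Optim. **42** (2003), 596–636.

[6] K. Goebel and W. A. Kirk, *A fixed point theorem for asymptotically nonexpansive mappings*, Proc. Amer. Math. Soc. **35** (1972), 171–174.

[7] S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. **13** (2002), 938–945.

[8] F. Kohsaka and W. Takahashi, *Existence and approximation of fixed points of firmly nonexpansive-type mappings in Banach spaces*, SIAM J. Optim. **19** (2008), 824–835.

[9] A. Koldobsky, A. Merkurjev, and V. Yaskin, *On polynomially integrable convex bodies*, Adv. Math. **320** (2017), 876–886.

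[10] R.-P. Kostecki, *Vaĭnberg–Brègman relative entropy and quasinonexpansive operators*, arXiv:2511.14873 (2025).

[11] S. Kwapień, *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math. **44** (1972), 583–595.

[12] S. Reich and A. J. Zaslavski, *Genericity in Nonlinear Analysis*, Springer, New York, 2014.

[13] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program. **161** (2017), 307–345.

[15] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, and T. Koren, *Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity*, arXiv:2606.11431 (2026).

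[16] Z.-B. Xu and G. F. Roach, *Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces*, J. Math. Anal. Appl. **157** (1991), 189–210.

[17] H. Zhang and Y. Su, *Strong convergence of modified hybrid algorithm for quasi-$\phi$-asymptotically nonexpansive mappings*, Commun. Korean Math. Soc. **24** (2009), 539–551.
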